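# Sketching Sparse Changes of a Dense Graphical Model: A Square-Root Law for Exact Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two unknown positive definite covariance matrices $\Sigma_0,\Sigma_1\in\mathbb R^{n\times n}$ are each observed through $m$ non-adaptive quadratic measurements $a_i^T\Sigma_ba_i$. Neither matrix, and neither inverse, is assumed to have any structure. We only assume that the change $\Delta=\Sigma_1^{-1}-\Sigma_0^{-1}$ has at most $K$ non-zero entries on or above the diagonal, and at most $d$ in each row. For $d<n$ and $d\le K\le nd/2$, we show that exact recovery of $\Delta$ by a randomized design takes $m=\Theta(n(\sqrt K+d))$ noiseless measurements. The upper bound holds for every condition number when decoding time is unrestricted. The lower bound holds for all linear sketches, even if the decoder is told the support. For bounded condition number, we give a peeling decoder that recovers $\Delta$ to inverse-polynomial accuracy with a polylogarithmic factor more measurements. It is stable under sampling error, and its running time is polynomial in $K$ and $\log n$. When $d\ge\log n$, we show that $\Omega(nd)$ measurements are needed even for constant accuracy.**

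## I. Introduction

A quadratic measurement $a^T\Sigma a$ can be maintained on a data stream $x_1,x_2,\dots$ by averaging $(a^Tx_t)^2$. Pedarsani, Lee and Ramchandran [1] showed that $O(K)$ noiseless measurements of this kind recover a covariance matrix with $K$ randomly placed off-diagonal entries. In their model, the unknown is a sparse departure from a known diagonal background. In gene networks or financial markets, however, the background is often dense and unknown. What is sparse is the set of direct interactions that *change* between two conditions, that is, the differential network
$$\Delta=\Sigma_1^{-1}-\Sigma_0^{-1}.$$
Changing one interaction can change every entry of the covariance matrix. Subtracting the two sketches therefore does not give a sparse recovery problem, and learning either network takes $\Theta(n^2)$ measurements. We ask how many measurements are needed to learn only the change.

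For exact recovery, the answer is $\Theta(n(\sqrt K+d))$, where $K$ is the number of changes and $d$ is the largest number at one variable. Thus $n/2$ changes of bounded degree cost $\Theta(n^{3/2})$ measurements. This is far below the cost of learning a network, and far above the number of unknowns in $\Delta$.

Earlier work on covariance sketching assumes that the sketched matrix itself has few degrees of freedom. It is sparse or of low rank in [1]–[3], and has a sparse inverse in [4]. Differential networks with dense backgrounds are estimated in [5], [6], but from the full sample covariance matrices. We use the identity on which those estimators are based:
$$\Sigma_0-\Sigma_1=\Sigma_0\Delta\Sigma_1. \tag{1}$$
In two-sample regression, a dense nuisance is removed in [7] by a sketch that depends on both design matrices. A square root also appears in the matrix-vector query bounds of [8], where the target lies near a small known family. We know of no earlier upper or lower bound for sketching a differential network with an unstructured background.

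The square root has a simple source. By (1), the weights with which the entries of $\Delta$ enter a measurement depend on the background, so they must be measured too. The code of [1] induces weights on pairs of variables from weights on single variables. With such a product structure, $nk$ measured weights give $k^2$ equations.

Our main contribution is to prove that no linear sketch does better by more than a constant factor. We show that any equation for $\Delta$ must persist when the background moves, and that this forces the sketch to spend about $n$ measurements on each direction that the equations use. Differentiating a kernel of minimal dimension is a classical device, going back at least to Flanders [12]. Our fast decoder combines the product structure of [1], [3] with CountSketch [9], bit tests [10], and hard thresholding at an enlarged sparsity level [11].

**Notation and Paper Organization.** We write $[n]=\{1,\dots,n\}$, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $x\vee y=xy^T+yx^T$. For subspaces $X,Y$, the span of all $x\vee y$ with $x\in X$ and $y\in Y$ is $X\vee Y$. The vectors supported on $S\subseteq[n]$ form $\mathbb R^S$.

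Sections II and III give the model and the results. Section IV treats exact recovery, Section V treats stable recovery, and Section VI concludes. Auxiliary proofs are in the Appendix.

## II. Problem Formulation

Let $\Sigma_0,\Sigma_1\succ0$, $\Theta_b=\Sigma_b^{-1}$ and $\Delta=\Theta_1-\Theta_0$. A symmetric matrix is *$(K,d)$-sparse* if it has at most $K$ non-zero entries on or above the diagonal and at most $d$ in each row. Throughout, $1\le d\le\min(K,n-1)$.

A *scheme* consists of random symmetric matrices $A_1,\dots,A_m$, drawn independently of the instance, and a measurable decoder that receives
$$y_{b,i}=\langle A_i,\Sigma_b\rangle,\qquad b\in\{0,1\},\ i\in[m].$$
The scheme is *quadratic* if $A_i=a_ia_i^T$ for all $i$. Applying the same measurements to both matrices costs at most a factor of two. Our upper bounds hold for each fixed instance, with probability taken over the design.

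In the noiseless case, $\Delta$ is $(K,d)$-sparse and must be output exactly. In the noisy case, $\Delta$ is only close to a sparse matrix. This happens when the measured matrices are empirical covariances, or when the model is inexact. Running times count arithmetic operations, with random access to the measurements.

## III. Main Results

*Theorem 1:* There is a quadratic scheme with $m\le12n(\sqrt K+d)$ that, for any $\Sigma_0,\Sigma_1\succ0$ with $(K,d)$-sparse $\Delta$, outputs $\Delta$ with probability one. Its decoder searches over all supports.

Call a graph *well matched* if at least half of its edges, and at least half of its non-isolated vertices, lie in components that have perfect matchings.

*Theorem 2:* Let the support of $\Delta$ be a uniformly random relabeling of a simple graph $\mathcal G$ on $[n]$. Given the support, let $\Sigma_0$ and the non-zero values of $\Delta$ have any joint density. Suppose that either

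1. $\mathcal G$ is well matched with $K\ge400$ edges, and $m\le10^{-6}n\sqrt K$; or
2. $\mathcal G$ is a star with $d$ edges, and $m\le nd/40$.

Then every scheme outputs $\Delta$ exactly with probability at most $1/10$, even if its decoder is told the support.

*Corollary 1:* For $K\le nd/2$, the least $m$ that allows exact recovery with probability $2/3$ on every $(K,d)$-sparse instance is $\Theta(n(\sqrt K+d))$. This holds for quadratic schemes and for general schemes.

Below, $\tilde O$ hides factors polynomial in $\kappa$ and $\log(n/\xi)$.

*Theorem 3:* For $\kappa\ge1$ and $0<\xi<1$, there is a quadratic scheme with $m=\tilde O(n(\sqrt K+d))$ and the following guarantee. If the eigenvalues of $\Sigma_0,\Sigma_1$ lie in $[1/\kappa,1]$, then with probability at least $1-1/n$,
$$\|\hat\Delta-\Delta^*\|_F\le4\kappa^2\|\Delta-\Delta^*\|_F+\xi$$
for every $(K,d)$-sparse $\Delta^*$. The decoder takes time $\tilde O(K(K+d^2))$ and reads $\tilde O(K(\sqrt K+d))$ of the measurements.

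*Theorem 4:* There is a constant $\xi_0>0$ such that the following holds for $d\ge\max(3,\log n)$. Suppose a scheme achieves $\|\hat\Delta-\Delta\|_F\le\xi_0$ with probability $2/3$ on every $(K,d)$-sparse instance whose covariance eigenvalues lie in $[1/16,1]$. Then $m=\Omega(nd)$.

**Remark** Theorem 2 covers the uniformly random supports of [1] when $400\le K=o(n)$. Each edge meets another with probability at most $4K/n$, so the support is well matched with probability $1-O(K/n)$. Also, the density is arbitrary, so the bound does not come from ill-conditioned matrices. It does concern exact values. For constant accuracy we prove only Theorem 4.

## IV. Noiseless Case

Two quadratic measurements give one bilinear measurement, since
$$4u^T\Sigma v=(u+v)^T\Sigma(u+v)-(u-v)^T\Sigma(u-v).$$
Let $k=\lceil\max(3d,2\sqrt K)\rceil$, and let $G_0,G_1\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. We use the $4nk$ vectors $e_i\pm v$, where $i\in[n]$ and $v$ is a column of $G_0$ or $G_1$. These reveal $F_b=\Sigma_bG_b$ for $b=0,1$. By (1),
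$$F_0^TG_1-G_0^TF_1=F_0^T\Delta F_1. \tag{2}$$
The decoder outputs a $(K,d)$-sparse solution of (2).

**Example** Let $\Delta=\delta e_ie_i^T$. Entry $(p,q)$ of (2) equals $\delta F_0(i,p)F_1(i,q)$. This is a singleton measurement in the sense of [1], except that its signature depends on the background. Since $i$ is not known in advance, the signatures of all $n$ variables are recorded.

### A. Analysis of the Measurement Design

*Lemma 1:* For almost every $F_0,F_1\in\mathbb R^{n\times k}$, no non-zero $(2K,2d)$-sparse matrix $D$ satisfies $F_0^TDF_1=0$.

*Proof:* See Appendix A. ∎

Since $\Sigma_0$ and $\Sigma_1$ are invertible, $(F_0,F_1)$ has a density. Hence (2) almost surely has a unique $(K,d)$-sparse solution. This proves Theorem 1.

### B. Analysis of an Arbitrary Linear Sketch

We now prove Theorem 2. By conditioning, we may assume that the scheme is deterministic. Let $\mathcal A=\operatorname{span}(A_1,\dots,A_m)$ and $\mu=m/n$.

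Choose at most $m$ matrix positions whose entries determine every element of $\mathcal A$. An element of $\mathcal A\cap(\mathbb R^S\vee\mathbb R^n)$ is determined by the chosen positions whose row or column is in $S$. For a uniformly random set $S$ of size $t$, this gives
$$\mathbb E\dim\big(\mathcal A\cap(\mathbb R^S\vee\mathbb R^n)\big)\le2\mu t. \tag{3}$$

Fix a support $\mathcal T$, and let $\mathbb R^{\mathcal T}$ be the space of symmetric matrices supported on it. The instances form an open set
$$\mathcal O=\{(\Sigma_0,\Delta):\Sigma_0\succ0,\ \Delta\in\mathbb R^{\mathcal T},\ \Sigma_0^{-1}+\Delta\succ0\}.$$
Let $\Phi$ map an instance to its measurements, and define
$$g=I+\Delta\Sigma_0=\Theta_1\Sigma_0,\qquad \mathcal R=\{B\in\mathcal A:gBg^T\in\mathcal A\}.$$
As the next lemma shows, $\mathcal R$ describes the combinations of measurements from which the background cancels to first order.

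Call an instance *regular* if $\dim\mathcal R$ is minimal over $\mathcal O$, and the ranks of $\Delta$ and of the differentials of $\Phi$ and $(\Phi,\Delta)$ are maximal. These are maximal-rank conditions on matrices with rational entries. The regular instances therefore form an open set, which contains all points of $\mathcal O$ where some non-zero polynomial $\pi$ does not vanish. Call $\mathcal T$ *decodable* if the decoder is correct on a subset of $\mathcal O$ of positive measure. It suffices to show that the random support is decodable with probability at most $1/10$.

*Lemma 2:* The following hold at every regular instance.

(i) If $\mathcal T$ is decodable, then $B\mapsto(\Sigma_0B\Sigma_0)_{\mathcal T}$ maps $\mathcal R$ onto $\mathbb R^{\mathcal T}$.

(ii) For all $B\in\mathcal R$ and $x,y\in\mathbb R^n$,
$$\Delta x\vee gBy+\Delta y\vee gBx\in\mathcal A+g\mathcal Ag^T. \tag{4}$$

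*Proof:* See Appendix B. ∎

Put $V=\operatorname{range}\Delta$ and $U=\Sigma_0V$. These are the ranges of $g-I$ and $g^T-I$. In particular, every symmetric $B$ satisfies
$$gBg^T-B\in V\vee\mathbb R^n. \tag{5}$$

**Stars.** Here $\Delta=e_c\vee\delta$, where $c$ is the center and $\delta$ is supported on the leaves. Thus $V=\operatorname{span}(e_c,\delta)$. Choose a regular instance at which $\det g\ne1$ and $\dim(\mathcal A\cap(V\vee\mathbb R^n))$ is minimal over all $\delta\ne0$. Both conditions hold generically. For the second, note that $\dim(V\vee\mathbb R^n)=2n-1$ for every $\delta\ne0$.

The matrix $g^T=\Sigma_0\Theta_1$ has an eigenbasis $u_1,\dots,u_n$ with positive eigenvalues $\lambda_1,\lambda_2,1,\dots,1$. Here $u_1,u_2$ span $U$, and none of $\lambda_1,\lambda_2,\lambda_1\lambda_2$ equals one. If $gBg^T=B$, then $(\lambda_a\lambda_b-1)u_a^TBu_b=0$ for all $a,b$, so $BU=0$. Since $\Sigma_0e_c\in U$, row $c$ of $\Sigma_0B\Sigma_0$ then vanishes.

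The map in Lemma 2(i) therefore factors through $B\mapsto gBg^T-B$. By (5), decodability implies
$$d\le\dim\big(\mathcal A\cap(V\vee\mathbb R^n)\big)\le\dim\big(\mathcal A\cap(\mathbb R^{\{c,j\}}\vee\mathbb R^n)\big),$$
where $j$ is the label of a fixed leaf and the second inequality uses minimality. By (3) and Markov's inequality, this has probability at most $4\mu/d\le1/10$.

**Well-matched graphs.** Let $S$ be the set of non-isolated vertices of $\mathcal T$, let $t=|S|$, and let $s$ be the rank of $\Delta$ at regular instances. At such instances, $\Delta$ is invertible on each component that has a perfect matching. Hence $t\le2s$ and $K\le2s^2$. Set
$$\rho=\lfloor\sqrt K/20\rfloor,\qquad\beta=480\mu.$$
The hypotheses give $1\le\rho\le s/14$ and $\beta\le\rho/20$.

The next lemma says that the sketch has few resources near a typical support, once an exceptional subspace $H$ is set aside.

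*Lemma 3:* There is a single subspace $U$ such that every relabeling $\mathcal T$ has a regular instance with $\Sigma_0V=U$. For this $U$ and any subspace $Y$, let
$$\phi(Y)=\dim\{B\in\mathcal A:BU\subseteq Y\}.$$
With probability at least $9/10$ over the relabeling, there is a subspace $H$ such that

(a) $\dim(\mathcal A\cap(\mathbb R^S\vee\mathbb R^n))\le\beta s$;

(b) $\phi(H+\mathbb R^S+R)-\phi(H)\le\beta s+\frac s4\dim R$ for every subspace $R$;

(c) $\dim(H\cap\mathbb R^S)\le\beta$.

*Proof:* See Appendix C. ∎

Fix a relabeling satisfying (a)–(c), and a regular instance with $\Sigma_0V=U$. We show that $\mathcal T$ is not decodable.

Since $\Sigma_0\succ0$, we have $U\cap V^\perp=0$, so $\Delta$ maps $U$ bijectively onto $V$. Let $P$ be the projection onto $V$ along $U^\perp$. Then $P^T$ is a projection onto $U$. The matrix $g$ preserves $V$ and is the identity on $U^\perp$, so it commutes with $P$.

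*Lemma 4:* For every subspace $R$ with $\dim R\le\rho$, the space
$$\mathcal N_R=(\mathcal A+g\mathcal Ag^T)\cap\big(V\vee(V+R)\big)$$
satisfies $\dim(P\mathcal N_RP^T)<\rho s/2$.

*Proof:* Consider the pairs $(A,B)\in\mathcal A^2$ for which $N=A+gBg^T-B$ lies in $\mathcal N_R$. Every element of $\mathcal N_R$ arises in this way. We count linear conditions on $(A,B)$ that together force $PNP^T=0$.

By (5), $A\in\mathbb R^S\vee\mathbb R^n$. By (a), requiring $A=0$ takes at most $\beta s$ conditions.

Once $A=0$, we have $Nz\equiv B(g^T-I)z$ modulo $V$ for all $z$. Hence $BU\subseteq V+R$. By (b), requiring $BU\subseteq H$ takes at most $\beta s+\rho s/4$ further conditions.

Now $BU\subseteq H\cap(V+R)$, which has dimension at most $\rho+\beta$ by (c). The symmetric matrix $PBP^T$ has its range in the image of this fixed space under $P$. Requiring $PBP^T=0$ thus takes at most $(\rho+\beta)^2$ further conditions.

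As $g$ commutes with $P$, these conditions give $PNP^T=0$. Their number is at most $2\beta s+\rho s/4+(\rho+\beta)^2<\rho s/2$. ∎

We apply Lemma 4 twice to the matrices (4).

*Step 1: We find a large subspace that all of $\mathcal R$ maps into $V$.* Let
$$R_1=\operatorname{span}\{gBy:B\in\mathcal R,\ y\in V^\perp\}.$$
Since $\Delta$ vanishes on $V^\perp$, (4) gives $V\vee R_1\subseteq\mathcal A+g\mathcal Ag^T$. Suppose $\dim PR_1\ge\rho$, and choose $R\subseteq R_1$ with $\dim R=\dim PR=\rho$. Then $P\mathcal N_RP^T$ contains $V\vee PR$, whose dimension is at least $\rho(s-\rho)$. This contradicts Lemma 4, so $\dim PR_1<\rho$.

Let $U'=U\cap(g^{-1}PR_1)^\perp$, so that $\dim U'>s-\rho$. For $x\in U'$, $B\in\mathcal R$ and $y\in V^\perp$,
$$y^TBx=x^TPBy=x^Tg^{-1}P(gBy)=0.$$
Thus $BU'\subseteq V$ for all $B\in\mathcal R$.

*Step 2: We show that $P\mathcal RP^T$ uses few directions.* Choose pairs $(B_i,y_i)\in\mathcal R\times U$ one at a time, and put $q_i=\Delta y_i$ and $r_i=gB_iy_i$. Continue for as long as the vectors $q_1,Pr_1,q_2,Pr_2,\dots$ can be kept linearly independent, up to at most $\rho$ pairs. Let $L\subseteq V$ be their span.

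Suppose that $\rho$ pairs are found, and let $R=\operatorname{span}(r_1,\dots,r_\rho)$. By (4) and Step 1,
$$\Delta x\vee r_i+q_i\vee gB_ix\in\mathcal N_R\qquad(x\in U',\ i\le\rho).$$
Choose $s-3\rho$ vectors $x\in U'$ whose images $\Delta x$ are independent modulo $L$. Apply $P$ on both sides of the resulting matrices, and pass to the quotient of $V$ by $\operatorname{span}(q_1,\dots,q_\rho)$. The second terms vanish, and the first terms $\Delta x\vee Pr_i$ remain linearly independent. Hence $\dim(P\mathcal N_RP^T)\ge\rho(s-3\rho)$, which contradicts Lemma 4.

The process therefore stops with $\dim L\le2\rho-2$. For each $B\in\mathcal R$, we then have $PgBy\in L+\mathbb R\Delta y$ whenever $y\in U$ and $\Delta y\notin L$. The coefficient of $\Delta y$ does not depend on $y$. Indeed, additivity makes it equal for two vectors with independent images in $V/L$, and $\dim V/L\ge2$. By continuity, there is a linear functional $\lambda$ on $\mathcal R$ with
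$$PgBy\equiv\lambda(B)\Delta y\pmod L\qquad\text{for all }y\in U.$$
If $\lambda(B)=0$, the symmetric matrix $PBP^T$ has its range in $g^{-1}L$. Consequently,
$$\dim(P\mathcal RP^T)\le1+(2\rho-2)^2\le K/100. \tag{6}$$

At least $K/2$ edges $\{i,j\}$ of $\mathcal T$ lie in components with perfect matchings, and these have $e_i,e_j\in V$. For such edges, $\Sigma_0e_i$ and $\Sigma_0e_j$ lie in $U$, so $(\Sigma_0B\Sigma_0)_{ij}$ is a linear function of $PBP^T$. If $\mathcal T$ were decodable, Lemma 2(i) would give $\dim(P\mathcal RP^T)\ge K/2$, contradicting (6). This proves Theorem 2.

For Corollary 1, stars give the bound $\Omega(nd)$, which also covers $K<2400$. For larger $K$, put $b=\min(d,\lfloor\sqrt K\rfloor,\lfloor n/2\rfloor)$. Take as many disjoint complete bipartite graphs with sides of size $b$ as fit within $K$ edges and $n$ vertices. Their union is well matched and has at least $\min(K/2,nb/4)\ge K/6$ edges. This gives the bound $\Omega(n\sqrt K)$, and Theorem 1 gives the upper bound.

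## V. Noisy Case

To decode quickly, we replace the Gaussian matrices by a sparse-graph code. Put $\ell=\lceil\log_2n\rceil$ and
$$\epsilon=\frac1{8\kappa^2},\qquad\gamma=1+\lceil3/\epsilon^2\rceil,\qquad k=\big\lceil C(\kappa^4\sqrt{K\ell}+\kappa^8d\ell)\big\rceil,$$
where $C$ is a large absolute constant. There are $M=\lceil\frac43\kappa^2\log(\kappa\sqrt n/\xi)\rceil$ stages. Each stage has $J=\lceil4\log(n^3M)\rceil$ independent copies of the following code.

Draw hash functions $h_0,h_1:[n]\to[k]$ and signs $\sigma_0,\sigma_1:[n]\to\{\pm1\}$, uniformly and independently. Right node $(p,q)$ is connected to the pairs in $h_0^{-1}(p)\times h_1^{-1}(q)$. Its *full sum* on a matrix $E$ is the sum of $\sigma_0(i)\sigma_1(j)E_{ij}$ over these pairs. Each of the $2\ell$ bits of the index $(i,j)$ splits the full sum into two *half sums*. If $k>n$, we use $k=n$ and identity hash functions, so that no two pairs collide.

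Every sum has the form $u^TEv$, and each copy uses only $O(k\ell)$ distinct vectors $u,v$. For $b=0,1$, we measure these numbers $u^T\Sigma_bv$ and the vectors $\Sigma_bu$ and $\Sigma_bv$. This takes $m=O(MJnk\ell)$ quadratic measurements.

For a current estimate $D$, not necessarily symmetric, define the residual $E=\Sigma_0(\Delta-D)\Sigma_1$. It is dense and unknown, but (1) gives its sums:
$$u^TEv=u^T\Sigma_0v-u^T\Sigma_1v-\sum_{i,j}D_{ij}(\Sigma_0u)_i(\Sigma_1v)_j. \tag{7}$$

**Peeling Algorithm** Start with $D=0$. In each stage, do the following.

1. Compute all sums of the residual from (7).
2. At every right node, read a candidate index by choosing, for each bit, the half sum of larger magnitude. Discard invalid indices.
3. For each candidate $(i,j)$, multiply the full sum of its right node by $\sigma_0(i)\sigma_1(j)$, and let $\hat E_{ij}$ be the median over the copies. Set the other entries of $\hat E$ to zero.
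4. Scan the non-zero entries of $Z=D+\hat E$ in decreasing magnitude. Keep an entry unless this would give more than $\gamma d$ kept entries in a row or column, or more than $2\gamma K$ in total. The kept entries form the new $D$.

After the last stage, output $\hat\Delta=D$.

### A. Analysis of the Peeling Algorithm

*Lemma 5:* Let $E$ be independent of the codes of a stage, with squared row norms $r_i$ and squared column norms $c_j$. With probability at least $1-n^2e^{-J/4}$, all $i,j$ satisfy
$$|\hat E_{ij}-E_{ij}|^2\le200\ell\left(\frac{\|E\|_F^2}{k^2}+\frac{r_i+c_j}k\right).$$

*Proof:* See Appendix D. ∎

Every stage uses fresh codes, so this bound holds in all stages with probability at least $1-1/n$. Assume that it does, and consider one stage. Let $\Omega^*$ be the set of non-zero positions of $\Delta^*$, let $\Omega'$ be the set of kept positions, and let $\Omega=\Omega^*\cup\Omega'$. Summing the bound over $\Omega$ gives
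$$\|(\hat E-E)_\Omega\|_F^2\le400\ell(\gamma+1)\left(\frac K{k^2}+\frac dk\right)\|E\|_F^2\le\epsilon^2\|E\|_F^2. \tag{8}$$
With identity hash functions, the left side is zero.

Suppose an entry in $\Omega^*$ is rejected because its row is full. That row contains at least $(\gamma-1)d$ kept entries outside $\Omega^*$ that are no smaller, and at most $d$ entries of $\Omega^*$. The same comparison applies to full columns and to the total budget. Hence
$$\|Z_{\Omega^*\setminus\Omega'}\|_F^2\le\frac3{\gamma-1}\|Z_{\Omega'\setminus\Omega^*}\|_F^2\le\epsilon^2\|(Z-\Delta^*)_\Omega\|_F^2.$$
The new estimate $D'=Z_\Omega-Z_{\Omega^*\setminus\Omega'}$ therefore satisfies
$$\|D'-\Delta^*\|_F\le(1+\epsilon)\|(Z-\Delta^*)_\Omega\|_F. \tag{9}$$

Write $\eta=\|D-\Delta^*\|_F$ and $\nu=\|\Delta-\Delta^*\|_F$. The operator $X\mapsto\Sigma_0X\Sigma_1$ is self-adjoint, with eigenvalues in $[8\epsilon,1]$. Thus
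$$\|E\|_F\le\eta+\nu,\qquad\|D+E-\Delta^*\|_F\le(1-8\epsilon)\eta+\nu.$$
Combining these with (8) and (9), we get
$$\|D'-\Delta^*\|_F\le(1+\epsilon)\big[(1-7\epsilon)\eta+(1+\epsilon)\nu\big]\le(1-6\epsilon)\eta+2\nu.$$
Initially $\eta\le\kappa\sqrt n+\nu$. After $M$ stages, the error is at most $\xi+\nu+\nu/(3\epsilon)\le\xi+4\kappa^2\nu$.

Each stage evaluates $O(Jk^2\ell)$ sums (7), each with $O(\gamma K)$ terms. It reads $O(J\ell(k^2+\gamma Kk))$ measurements. Since $d\le K$, this gives the stated costs and proves Theorem 3.

**Remark** Suppose the sketches are formed from $T\ge C'n$ Gaussian samples per condition, for a large constant $C'$. Let the population covariances have eigenvalues in $[1/\kappa,1]$ and a $(K,d)$-sparse change $\Delta^*$. With probability $1-e^{-\Omega(n)}$, each whitened empirical covariance is within $O(\sqrt{n/T})$ of $I$ in operator norm. After a constant rescaling, Theorem 3 gives error $O(\kappa^3n/\sqrt T+\xi)$.

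**Remark** In Theorem 3, suppose that $\Delta$ is $(K,d)$-sparse with non-zero entries of magnitude at least $3\xi$. Thresholding then finds its support. Adding the measurements of Section IV, and measuring the left side of (2) directly, gives the exact values by linear algebra. The total time is polynomial in $K$, $\kappa$ and $\log(n/\xi)$. If measurements can be taken adaptively, only the $\tilde O(K(\sqrt K+d))$ that the decoder reads are needed. On these instances, the factor $n$ in Theorem 2 is thus due to non-adaptivity.

### B. A Lower Bound at Constant Accuracy

We prove Theorem 4. After rescaling, we may use eigenvalues in $[1/4,4]$. Let $b=d-1$, and divide $n'\ge(n-1)/2$ of the first $n-1$ coordinates into blocks of size $b$. Let $Z$ be $\tau/\sqrt b$ times a standard Gaussian vector in the space of symmetric matrices supported on these diagonal blocks. Since $d\ge\log n$, the standard Gaussian norm bound gives $\|Z\|\le C_1\tau$ with probability at least $0.99$, for an absolute constant $C_1$. Fix $\tau>0$ with $C_1\tau\le1/3$ and $2C_1^2\tau^2\le\tau/20$, and put $\xi_0=\tau/20$.

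Choose $j$ uniformly among the $n'$ coordinates, and set
$$\Sigma_0=I+Z,\qquad\Sigma_1=(I+e_je_n^T)\Sigma_0(I+e_ne_j^T)=\Sigma_0+e_j\vee e_n+e_je_j^T.$$
When $\|Z\|\le C_1\tau$, both spectra lie in $[1/4,4]$, and
$$\Delta=-e_n\vee\Theta_0e_j+(\Theta_0)_{jj}e_ne_n^T$$
is $(d,d)$-sparse. Since $\Theta_0=I-Z+Z^2\Theta_0$, the decoder's output together with $j$ gives an estimate of $Ze_j$ within $\tau/10$, with probability at least $0.66$.

The measurements depend only on $j$ and on the orthogonal projection $Z'$ of $Z$ onto a space of dimension at most $m$. Given the design, $Z-Z'$ is a centered Gaussian independent of $j$ and $Z'$. By Anderson's inequality, a centered Gaussian is at least as likely to lie in a centered ball as in any translate of it. Therefore
$$0.66\le\Pr\big(\|(Z-Z')e_j\|\le\tfrac\tau{10}\big)\le\Pr\big(\|Ze_j\|\le\tfrac\tau5\big)+\Pr\big(\|Z'e_j\|\ge\tfrac\tau{10}\big).$$
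The first term is at most $\Pr(\chi_b^2\le0.08b)\le0.21$. The second is at most $100m/(bn')$, because $\mathbb E\|Z'\|_F^2\le\tau^2m/b$. Hence $m=\Omega(nd)$, which proves Theorem 4.

## VI. Conclusion

A sparse change in a graphical model can be recovered from sketches that are too small to determine either model. For $d\le K\le nd/2$, exact non-adaptive recovery takes $\Theta(n(\sqrt K+d))$ measurements, and quadratic measurements with a product structure attain this order among all linear sketches.

Two questions remain open. When $d$ is much smaller than $\sqrt K$, we do not know whether the term $n\sqrt K$ is needed for constant accuracy or for support recovery alone. We have also not optimized the dependence of the fast scheme on the condition number, which is $\kappa^{10}$ in the number of measurements, up to logarithms.

## Appendix

### A. Proof of Lemma 1

All sets below are semialgebraic. A symmetric matrix of rank $r\ge1$ has an invertible principal $r\times r$ submatrix, and is a rational function of the corresponding $r$ rows. The $(2K,2d)$-sparse matrices of rank $r$ therefore form a set of dimension at most $\min(2K,2dr)$.

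Fix such a matrix and write $D=D_0^TD_1$, with $D_b\in\mathbb R^{r\times n}$ of full row rank. The matrices $X_b=D_bF_b$ are surjective linear images of $F_b$, and the equation becomes $X_0^TX_1=0$. The matrices $X_0$ of rank $j$ have codimension $(r-j)(k-j)$, and each imposes $jk$ linear conditions on $X_1$. With $r'=\min(r,k)$, the total codimension is
$$r(k-j)+j^2\ge r'k-r'^2/4\ge\tfrac34r'k\ge\min(\tfrac94dr,3K).$$
This exceeds $\min(2K,2dr)$. The solutions $(D,F_0,F_1)$ thus form a set of dimension less than $2nk$, whose projection onto $(F_0,F_1)$ has measure zero. Take the union over $r$. ∎

### B. Proof of Lemma 2

(i) By the constant rank theorem, the regular set is covered by countably many charts $(y,z)$ in which $\Phi$ depends only on $y$, and the $z$-directions span $\ker d\Phi$. By Fubini's theorem, the decoder is correct on a subset of positive measure of some slice $y=y_0$ in some chart. On this subset $\Delta$ is constant, so its $z$-derivative vanishes at a density point. The differentials of $\Phi$ and $(\Phi,\Delta)$ have equal rank there, and hence at every regular instance.

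Every linear functional of $\dot\Delta$ is therefore a combination of the differentials of the measurements. Write a tangent vector as $\dot\Theta_0=Z$, $\dot\Theta_1=Z+\dot\Delta$, and recall that $\dot\Sigma_b=-\Sigma_b\dot\Theta_b\Sigma_b$. For each $D\in\mathbb R^{\mathcal T}$, there are $A,B\in\mathcal A$ with
$$\langle D,\dot\Delta\rangle=\langle\Sigma_1A\Sigma_1,Z+\dot\Delta\rangle-\langle\Sigma_0B\Sigma_0,Z\rangle$$
for all symmetric $Z$ and all $\dot\Delta\in\mathbb R^{\mathcal T}$. Setting $\dot\Delta=0$ gives $\Sigma_1A\Sigma_1=\Sigma_0B\Sigma_0$. This says that $A=gBg^T$, so $B\in\mathcal R$. Setting $Z=0$ then gives $D=(\Sigma_0B\Sigma_0)_{\mathcal T}$.

(ii) Keep $\Delta$ fixed and replace $\Sigma_0$ by $\Sigma_0+\tau(x\vee y)$, so that $g(\tau)=g+\tau\Delta(x\vee y)$. For small $\tau$, the space $\mathcal R(\tau)$ is the kernel of a smooth family of linear maps of constant rank. Hence there is a smooth curve $B(\tau)\in\mathcal R(\tau)$ with $B(0)=B$. Differentiating $g(\tau)B(\tau)g(\tau)^T\in\mathcal A$ at zero gives
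$$\Delta x\vee gBy+\Delta y\vee gBx+gB'(0)g^T\in\mathcal A.$$
Since $B'(0)\in\mathcal A$, this proves (4). ∎

### C. Proof of Lemma 3

Fix $\mathcal T$, choose an instance $(\Sigma^\circ,\Delta^\circ)$ at which $\pi\ne0$, and let $V=\operatorname{range}\Delta^\circ$. Positive definite matrices $\Sigma_0$ are smoothly parametrized by their block on $V$, its Schur complement, and the subspace $\Sigma_0V$. The last parameter ranges over all complements of $V^\perp$. By Fubini's theorem, for almost every $s$-dimensional $U$ there is $\Sigma_0\succ0$ with $\Sigma_0V=U$ and $\pi(\Sigma_0,\Delta^\circ)\ne0$. For all small $\tau>0$, the pair $(\Sigma_0,\tau\Delta^\circ)$ is then a regular instance. There are finitely many relabelings, so one $U$ serves them all.

If $t>n/4$, then $m\le8\mu s$, and (a)–(c) hold with $H=0$. Suppose that $t\le n/4$, and define
$$\psi(Y)=\max_R\Big[\phi(Y+R)-\frac s4\dim R\Big].$$
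This function is monotone and takes values in $[0,m]$.

Draw $w=\lfloor n/(2t)\rfloor\ge n/(4t)$ disjoint uniformly random sets $S_1,\dots,S_w$ of size $t$, and a uniform $j\in[w]$. Then $S=S_j$ is uniform. Put $Y=\mathbb R^{S_1\cup\dots\cup S_{j-1}}$. By telescoping,
$$\mathbb E\big[\psi(Y+\mathbb R^S)-\psi(Y)\big]\le m/w\le8\mu s. \tag{10}$$
Let $R^*$, chosen as a function of $Y$, attain the maximum in $\psi(Y)$, and put $H=Y+R^*$. Then $\dim R^*\le4m/s$. Using $R^*+R$ in the definition of $\psi(Y+\mathbb R^S)$ gives, for every $R$,
$$\phi(H+\mathbb R^S+R)-\phi(H)\le\psi(Y+\mathbb R^S)-\psi(Y)+\frac s4\dim R. \tag{11}$$

At least $n/2$ coordinates lie outside $S_1\cup\dots\cup S_{j-1}$. The projection of $H$ onto them has dimension at most $4m/s$, so some set of at most $4m/s$ of these coordinates determines its elements. A vector in $H\cap\mathbb R^S$ is determined by the coordinates of this set that lie in $S$. Hence
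$$\mathbb E\dim(H\cap\mathbb R^S)\le\frac{4m}s\cdot\frac{2t}n\le16\mu. \tag{12}$$
By (3), (10)–(12) and Markov's inequality, each of (a)–(c) fails with probability at most $1/30$. ∎

### D. Proof of Lemma 5

Fix $(i,j)$ and let $v=\|E\|_F^2/k^2+(r_i+c_j)/k$. Another pair shares its right node with probability $1/k$ if it lies in the same row or column, and with probability $1/k^2$ otherwise. The sign products of distinct pairs are orthonormal. In each of the $4\ell+1$ sums of that node, the contribution of the other pairs therefore has second moment at most $v$.

Call a copy *good* for $(i,j)$ if all these contributions have magnitude at most $\zeta=\sqrt{50\ell v}$. By Chebyshev's inequality, a copy is good with probability at least $0.9$. By Hoeffding's inequality, more than half of the copies are good with probability at least $1-e^{-J/4}$.

On this event, the median estimate of $E_{ij}$ has error at most $\zeta$. If $|E_{ij}|>2\zeta$, every good copy reads all bits of $(i,j)$ correctly, so $(i,j)$ is a candidate. Thus $|\hat E_{ij}-E_{ij}|\le2\zeta$ whether or not $(i,j)$ is a candidate. A union bound over the $n^2$ pairs finishes the proof. ∎
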